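# Optimal Model Averaging: One Identity, Used Twice

Claude

*Autonomous unpublished manuscript*

**Abstract.** An agent with little data can reduce the error of its sample mean by mixing in the mean of another agent. Grimberg, Hartley, Karimireddy and Jaggi (2021) determined the best mixing weight for arbitrary distributions with finite variance. This note proves their theorem without a separate optimization argument. Up to a constant factor, the error of a weight is its mean squared distance to a biased coin. The bias-variance identity, which is needed anyway to compute the error, therefore also minimizes it. Existence, uniqueness, the value of the optimal weight and its membership in $[0,1]$ follow together.

## 1. Introduction

*Weighted model averaging* lets an agent settle between two extremes: relying on its own data alone, and adopting a model trained by others. The first choice can be noisy, and the second can be biased.

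**Personalization.** Grimberg et al. (2021) study this choice for the estimation of a scalar mean. Let $e_0$ and $e_1$ be the expected squared errors of the local model and of a helper's model. Their main result (Theorem 1) states that the helper's model should receive the weight $e_0/(e_0+e_1)$.

**The Question.** The standard proofs first compute the error and then minimize it with a second tool, such as differentiation or an algebraic identity. *Is the second tool necessary?*

**Contributions.** This note shows that it is not. Once the error has been computed, its two coefficients can be read as the odds of a coin. The identity that produced the error formula then says that the best weight is the mean of the coin. No derivative is taken, no equation is solved, and no polynomial in the weight is expanded.

The theorem is elementary and its known proofs are short, so the saving is one step out of two. The ingredients are classical, and only their arrangement is offered as a contribution.

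Section 3 fixes the model and Section 4 gives the proof. Section 5 compares it with the existing arguments.

## 2. Related Work

**Theoretical Analysis of Weighted Model Averaging.** Donahue and Kleinberg (2021, Lemmas 6.1 and 6.3) analyze optimal averaging when the agents' parameters are drawn from a common distribution. Grimberg et al. (2021) allow arbitrary means and variances. Their proof uses four lemmas, two derivatives, and a final case distinction to place the weight in $[0,1]$.

**Combining Estimators.** Optimal linear combination is an old subject; see Bates and Granger (1969) for two unbiased forecasts. Oberst et al. (2023, Eq. 5) give the weight for a biased and possibly correlated helper, and describe it as generally known. Zhang, Ham and Jasin (2026, Section 2) treat one or several biased helpers.

Two arguments without calculus are the closest competitors of the present one:

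- **Orthogonal projection** is how Ledoit and Wolf (2004) interpret the analogous weight in covariance shrinkage. They also observe that the relative gain equals the weight.
- **Completing the square** gives the shortest earlier proof that I know. It is folklore, and Balaji and Lehmann (2026, Appendix A) carry it out for the same quadratic.

**The Bias-Variance Identity.** Lemma 1 below is also known as Steiner's theorem (see Balázs and Tóth, 2014), and Grimberg et al. use it to compute the error. For a coin, it gives the familiar fact that the quadratic score of Brier (1950) is minimized only by the true probability. The proof below joins these two uses. I have not seen it written down, although so short an observation may well have been made before.

## 3. Model and Assumptions

### 3.1 Setup

One agent holds $n_X\ge1$ i.i.d. samples of a real random variable $X$. A helper holds $n_Y\ge1$ i.i.d. samples of $Y$. Write $\mu_X,\mu_Y$ for the means, $\sigma_X^2,\sigma_Y^2$ for the variances, and $\bar X,\bar Y$ for the sample means.

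**Definition 1 (Weighted average).** For a deterministic weight $\alpha\in\mathbb R$, let
$$\bar\mu_\alpha=(1-\alpha)\bar X+\alpha\bar Y .$$

### 3.2 Problem Definition

The first agent wants to estimate $\mu_X$, and chooses $\alpha$ to minimize the following quantity.

**Definition 2 (Expected squared error).**
$$e_\alpha=\mathbb E\big[(\bar\mu_\alpha-\mu_X)^2\big].$$

### 3.3 Assumptions on $X$ and $Y$

Both variances are finite, and either may be zero. The two agents' samples are independent of each other. Grimberg et al. use this independence implicitly in their Lemma 2.

Variances of independent variables add, so $\operatorname{Var}[\bar X]=\sigma_X^2/n_X$ and $\operatorname{Var}[\bar Y]=\sigma_Y^2/n_Y$.

## 4. Theoretical Results

Theorem 1 is the main theorem of Grimberg et al., including its degenerate cases. Theorem 2 and the corollaries recover the consequences that they draw from it.

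### 4.1 Prelude: One Identity

The one-line proof of the following lemma is in Appendix A.

**Lemma 1.** *If $Z$ has finite variance and $c\in\mathbb R$, then*
$$\mathbb E[(Z-c)^2]=\operatorname{Var}[Z]+(\mathbb E[Z]-c)^2 .$$
*In particular, $c=\mathbb E[Z]$ is the only minimizer of the left side.*

### 4.2 Optimal Model Averaging Weight

**Theorem 1 (Grimberg et al., 2021).** *Some $\alpha^\star\in[0,1]$ minimizes $e_\alpha$ over $\mathbb R$. If*
$$\max\{(\mu_Y-\mu_X)^2,\ \sigma_X^2,\ \sigma_Y^2\}>0, \tag{1}$$
*then the minimizer is unique, and*
$$\alpha^\star=\frac{e_0}{e_0+e_1}=\frac{\operatorname{Var}[\bar X]}{\operatorname{Var}[\bar X]+(\mu_Y-\mu_X)^2+\operatorname{Var}[\bar Y]} .$$

*Proof.* By Lemma 1 for $Z=\bar\mu_\alpha$ and $c=\mu_X$, and by independence,
$$e_\alpha=(1-\alpha)^2\underbrace{\operatorname{Var}[\bar X]}_{e_0}+\alpha^2\underbrace{\big(\operatorname{Var}[\bar Y]+(\mu_Y-\mu_X)^2\big)}_{e_1}. \tag{2}$$
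If (1) fails, this is identically zero and every weight is optimal. Otherwise $s=e_0+e_1>0$. Let $B$ be a coin that shows $1$ with probability $e_0/s$ and $0$ with probability $e_1/s$. Then (2) reads
$$e_\alpha=s\,\mathbb E[(B-\alpha)^2]. \tag{3}$$
By Lemma 1 again, the only minimizer is $\mathbb E[B]=e_0/s\in[0,1]$. $\square$

**Corollary 1.1.** *If $\sigma_X^2>0$, then*
$$0<\alpha^\star<\min\left\{\frac{\operatorname{Var}[\bar X]}{(\mu_Y-\mu_X)^2},\ \frac{\operatorname{Var}[\bar X]}{\operatorname{Var}[\bar Y]}\right\},$$
*where a fraction with denominator zero stands for $+\infty$.*

*Proof.* The numerator of $\alpha^\star=\operatorname{Var}[\bar X]/s$ is positive, and $s$ exceeds both denominators. $\square$

### 4.3 Expected Squared Error

The same coin gives the cost of any other weight.

**Theorem 2 (Grimberg et al., 2021).** *If $\sigma_X^2>0$, then*
$$e_\alpha=\Big(1+\alpha\Big(\frac{\alpha}{\alpha^\star}-2\Big)\Big)e_0 .$$

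*Proof.* Since $\mathbb E[B^2]=\mathbb E[B]=\alpha^\star$, equation (3) gives $e_\alpha=s(\alpha^\star-2\alpha\alpha^\star+\alpha^2)$. Substitute $s=e_0/\alpha^\star$. $\square$

**Corollary 2.1.** *Let $\sigma_X^2>0$. Then:*

1. *$e_{\alpha^\star}=(1-\alpha^\star)e_0$, $\;e_{2\alpha^\star}=e_0$, and $e_1=(1/\alpha^\star-1)e_0$.*
2. *$e_\alpha<e_0$ exactly when $0<\alpha<2\alpha^\star$.*
3. *The maximum of $e_\alpha$ on $[0,1]$ is $e_0$ if $\alpha^\star\ge\frac12$, and $e_1$ otherwise.*

*Proof.* Part 1 consists of three values of Theorem 2. By (3) and Lemma 1, $e_\alpha$ is a strictly increasing function of $|\alpha-\alpha^\star|$, which gives parts 2 and 3. $\square$

If $\sigma_X^2=0$, then (2) becomes $e_\alpha=\alpha^2e_1$, and the maximum on $[0,1]$ is $e_1$.

## 5. Implications

### 5.1 Comparison with Earlier Proofs

Lemma 1 is contained in the statement of Theorem 1. To see this, take $Y=Z$ and $n_Y=1$, and let $X$ have mean $c$ and positive variance. The two fractions for $\alpha^\star$ have the same nonzero numerator, so their denominators agree, and this equality is Lemma 1. Every proof of the full theorem therefore establishes or quotes that identity in some form.

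Every proof below also uses independence to remove a cross term. The proofs differ in what they need beyond these two facts.

| Method | Additional work |
|---|---|
| Differentiation | Differentiate (2), solve the first-order condition, and check strict convexity. |
| Cauchy–Schwarz | Derive $1\le e_\alpha(1/e_0+1/e_1)$, solve the equality case, and treat $e_0=0$ and $e_1=0$ separately. |
| Projection | Compute $\mathbb E[(\bar X-\mu_X)(\bar X-\bar Y)]$ and $\mathbb E[(\bar X-\bar Y)^2]$ in place of (2), then apply the formula for projecting onto a line. |
| Completing the square | Find the identity $s\,e_\alpha=e_0e_1+(s\alpha-e_0)^2$ and verify it by expansion. |
| This note | Divide (2) by $s$ and read it as an expectation. |

Written out for the coin, Lemma 1 is the completed square in the fourth row. That proof thus completes a square twice: once in general, to obtain Lemma 1, and once more by hand, to minimize (2). Equation (3) shows that the second calculation is an instance of the first and can be dropped.

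### 5.2 Why the Gain Equals the Weight

Grimberg et al. emphasize that optimal averaging lowers the error by a fraction equal to $\alpha^\star$ itself. In units of $s$, the local error is the second moment of the coin, $\alpha^\star$. The optimal error is its variance, $\alpha^\star(1-\alpha^\star)$. Their observation is therefore the formula for the variance of a Bernoulli variable.

### 5.3 Role of the Assumptions

Equation (2) needs only that $\bar X$ and $\bar Y$ are uncorrelated. Some such condition is necessary: if $\bar Y=\bar X$, then every weight is optimal even when $\sigma_X^2>0$.

The proof also applies to means in $\mathbb R^d$ with a scalar weight. Replace squares of vectors by squared Euclidean norms, and set $\operatorname{Var}[Z]=\mathbb E\|Z-\mathbb E[Z]\|^2$. Lemma 1 and (2) hold with inner products in place of products, and the coin is defined as before.

## 6. Conclusion

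Choosing an averaging weight is the same problem as forecasting a coin with odds $e_0:e_1$ under squared loss. The main theorem of Grimberg et al. follows from two applications of the bias-variance identity, one to the estimator and one to the coin.

**Outlook.** With several helpers, products of their biases enter the error, and the optimal weights solve a linear system (Zhang et al., 2026, Section 2.3). These weights can be negative, so their reading as probabilities does not extend directly.

## Appendix A. Lemma in Section 4

*Proof of Lemma 1.* Square $Z-c=(Z-\mathbb E[Z])+(\mathbb E[Z]-c)$ and take expectations; the cross term vanishes because $Z-\mathbb E[Z]$ has mean zero. $\square$
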